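# Distributed transformed primal-dual resource allocation over switching graphs: an exact condition on clusters, curvatures and degrees

Claude

*Autonomous unpublished manuscript*

***Abstract*— The distributed transformed primal-dual (D-TPD) algorithm of Kia, Wei and Chen allocates a scalar resource among agents that are clusters of subagents. On a fixed connected undirected graph it converges whatever the cluster sizes are. We show that the clusters determine whether it tolerates changing links. Suppose that an agent has weighted degree at most $d$ and that its subagents have convex costs with $H_j$-Lipschitz gradients. The condition on this agent is $\sum_j H_j^{-2}+(\sum_j H_j^{-1})^2/(2d)\ge 1$. If every agent satisfies it and a minimizer exists, the allocation converges to the minimizer set on every persistently connected time-varying graph that is undirected or weight-balanced. The convergence is exponential for strongly convex costs and uniformly connected graphs. If the condition fails, a sufficiently large network of copies of the agent, with quadratic costs, diverges under periodic switching among connected undirected graphs. In particular, no particular degree bound is needed exactly when $\sum_j H_j^{-2}\ge1$.**

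## I. Introduction

In network resource allocation, the local units are often grouped. A plant with several generators, for example, communicates with the rest of the network as a single agent. With $N$ agents, of which agent $i$ has $n^i\ge1$ subagents, the problem is

$$
\min_{\mathbf x}\ \sum_{i=1}^N\sum_{j=1}^{n^i} f^i_j(x^i_j)\quad\text{subject to}\quad \sum_{i=1}^N\sum_{j=1}^{n^i}x^i_j=\mathsf b. \tag{1}
$$

Kia, Wei and Chen [1] solve (1) with the D-TPD algorithm, a distributed form of the transformed primal-dual method [2]. It uses only current gradients and needs no feasible initial allocation. Their guarantees concern a fixed connected undirected graph and impose no condition on the numbers $n^i$. The transformation, however, adds one damping term to an agent's multiplier for each of its subagents. This suggests a question: *what does a cluster gain from its subagents, and can they protect the algorithm against changing links?*

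Several other algorithms have guarantees on time-varying graphs. The augmented Lagrangian algorithm of [3] covers a special class of such graphs for strongly convex costs. The method of [4] allows convex costs but starts from a feasible allocation. The method of [5] uses a growing number of communication rounds per iteration, and that of [6] assumes strong convexity. The closest work is by Su, Li, Gupta and Chesi [7], who extend the passivity approach of [8] to resource allocation on jointly connected balanced digraphs. Their algorithm evaluates the inverse gradient of a cost with positive definite Hessian. With unit gains, it converges under the sufficient condition $2dH^2<1$, where $d$ bounds an agent's degree and $H$ is the Lipschitz constant of its gradient. On the negative side, saddle-point flows can diverge on balanced *directed* graphs [9]. We know of no earlier necessary and sufficient condition for D-TPD on time-varying graphs.

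In this paper, we give such a condition. Let $H^i_j$ be a Lipschitz constant of $\nabla f^i_j$, let $d^i$ bound the weighted degree of agent $i$, and put

$$
\sigma_1^i=\sum_{j=1}^{n^i}\frac1{H^i_j},\qquad \sigma_2^i=\sum_{j=1}^{n^i}\frac1{(H^i_j)^2}.
$$

The condition is

$$
\sigma_2^i+\frac{(\sigma_1^i)^2}{2d^i}\ \ge\ 1. \tag{2}
$$

If every agent satisfies (2), possibly with equality, D-TPD converges to the minimizer set for all convex costs with these constants and all persistently connected balanced graphs with these degree bounds (Theorem 4.1). No dwell time or strict convexity is needed. If an agent violates (2), sufficiently many copies of it can be made to diverge, even though the graph satisfies the hypothesis of [1] at every instant (Theorem 4.3). For one subagent, (2) reads $2d(H^2-1)\le1$. For $n$ subagents with a common constant $H$, it reads $2d(H^2-n)\le n^2$.

We use several known ideas. The change of variables in Lemma 3.1 is an instance of the correspondence between proportional-integral multiplier updates and augmented Lagrangians; see [10]. Lemma 4.1 is a time-domain Zames–Falb inequality [11]. Persistent connectivity comes from the consensus literature [12], and the counterexample resembles the instability caused by rotating damping in rotors [13]. The main new step is Lemma 4.2, which shows that every convex subagent supplies at least the damping that the stiffest admissible quadratic one supplies at low frequency. This is why the nonlinear threshold is exact.

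## II. Notation and Preliminaries

We write $\mathrm i$ for the imaginary unit and $\|\cdot\|$ for the Euclidean norm. If $f:\mathbb R\to\mathbb R$ is convex and $\nabla f$ is $H$-Lipschitz, then [14, Theorem 2.1.5]

$$
f(z)\ge f(x)+\nabla f(x)(z-x)+\frac{(\nabla f(z)-\nabla f(x))^2}{2H} \tag{3}
$$

for all $x,z$. The function $Hx^2/2-f(x)$ is then also convex with an $H$-Lipschitz gradient.

For a continuous signal $z$ on $[0,\infty)$, let

$$
\langle z\rangle(t)=\mathrm e^{-t}z(0)+\int_0^t\mathrm e^{-(t-\tau)}z(\tau)\,d\tau .
$$

This is an average of past values of $z$ with respect to a probability measure, and $\frac d{dt}\langle z\rangle=z-\langle z\rangle$.

A time-varying graph $\mathcal G(t)$ on $\mathcal V=\{1,\dots,N\}$ is given by measurable weights $a_{ik}(t)\ge0$ with $a_{ii}=0$. The degree of $i$ is $\sum_k a_{ik}(t)$, and $\mathbf L(t)$ is the Laplacian. The graph is *balanced* if $\sum_k a_{ik}=\sum_k a_{ki}$ for all $i$ and $t$, as is the case for undirected graphs. For a balanced graph,

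$$
\mathbf 1^\top\mathbf L=\mathbf 0,\qquad \mathbf y^\top\mathbf L\mathbf y=\tfrac12\sum_{i,k}a_{ik}(y^k-y^i)^2. \tag{4}
$$

The graph is *persistently connected* if the pairs $\{i,k\}$ with $\int_0^\infty(a_{ik}+a_{ki})\,dt=\infty$ form a connected graph. It is *$(T,\epsilon)$-uniformly connected*, where $T,\epsilon>0$, if for every $t$ the pairs with $\int_t^{t+T}(a_{ik}+a_{ki})\,d\tau\ge\epsilon$ form a connected graph. Since there are finitely many pairs, uniform connectivity implies persistent connectivity.

## III. Problem Statement

We study the algorithm of [1] with time-varying weights:

$$
\begin{aligned}
\dot v^i&=\sum\nolimits_k a_{ik}(t)(y^i-y^k), &&\text{(5a)}\\
\dot y^i&=\sum\nolimits_j x^i_j-\bar{\mathsf b}^i-\sum\nolimits_j\big(\nabla f^i_j(x^i_j)+y^i\big)-\sum\nolimits_k a_{ik}(t)(y^i-y^k)-v^i, &&\text{(5b)}\\
\dot x^i_j&=-\nabla f^i_j(x^i_j)-y^i. &&\text{(5c)}
\end{aligned}
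$$

Here $\sum_i\bar{\mathsf b}^i=\mathsf b$ and $\mathbf v(0)=\mathbf 0$, while $\mathbf x(0)$ and $\mathbf y(0)$ are arbitrary. The second sum in (5b) is the transformation term.

*Assumption 1:* The graph $\mathcal G(t)$ is balanced and persistently connected. The degree of agent $i$ never exceeds a constant $d^i\in(0,\infty)$.

*Assumption 2:* Each $f^i_j$ is convex and has a globally $H^i_j$-Lipschitz gradient, with $H^i_j>0$. Problem (1) has a minimizer.

Under these assumptions, (5) has a unique absolutely continuous solution on $[0,\infty)$. Fix a minimizer $\mathsf x^\star$ and its multiplier $\mathsf y^\star$, so that $\nabla f^i_j(\mathsf x^{i\star}_j)=-\mathsf y^\star$. The minimizer set $\mathcal X^\star$ consists of the feasible points whose coordinates lie in the closed intervals $I^i_j=\{x:\nabla f^i_j(x)=-\mathsf y^\star\}$.

Lemma 3.1 (Error coordinates): *Replace $x^i_j$, $y^i$ and $v^i$ by $x^i_j-\mathsf x^{i\star}_j$, $y^i-\mathsf y^\star$ and $v^i+\bar{\mathsf b}^i-\sum_j\mathsf x^{i\star}_j$. Replace $f^i_j$ by $x\mapsto f^i_j(\mathsf x^{i\star}_j+x)-f^i_j(\mathsf x^{i\star}_j)+\mathsf y^\star x$. Then (5) holds with $\bar{\mathsf b}^i=0$, the new costs and their gradients vanish at $0$, and $\sum_i v^i\equiv0$. The variables*

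$$
r^i=\sum\nolimits_j x^i_j-v^i,\qquad q^i=y^i-r^i,\qquad u^i=\sum\nolimits_k a_{ik}(y^k-y^i)
$$

*satisfy*

$$
\dot r^i=\sum\nolimits_j\dot x^i_j+u^i,\qquad \dot q^i=r^i=y^i-q^i. \tag{6}
$$

*Proof:* The first assertions follow by substitution and from $\mathbf 1^\top\mathbf L=\mathbf 0$. Equation (5a) gives the formula for $\dot r^i$. Equations (5b) and (5c) then give $\dot y^i=r^i+\dot r^i$. ∎

The convergence proofs use these coordinates. The only property of $\mathbf v(0)$ that they need is that its entries sum to zero.

## IV. The D-TPD algorithm over time-varying graphs

We first construct a storage function for one subagent, in two steps.

Lemma 4.1 (A memory inequality): *Let $f$ be convex with an $H$-Lipschitz gradient and $f(0)=\nabla f(0)=0$. For a $C^1$ signal $x$, define*

$$
g=\nabla f(x),\qquad \alpha=\frac{g-\langle g\rangle}{H},\qquad \theta=xg-f(x)-\frac{g^2}{2H},
$$

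$$
B=f(x)-x\langle g\rangle+\frac{\langle g\rangle^2}{2H}+\langle\theta\rangle .
$$

*Then $B(0)=0$, $\langle\theta\rangle\ge0$, $B\ge H\alpha^2/2$ and $\dot B\le H\alpha(\dot x-\alpha)$.*

*Proof:* The equality $B(0)=0$ is immediate. For any fixed $z$, inequality (3) can be written as

$$
f(z)-zg+\theta\ge\frac{\nabla f(z)^2-2\nabla f(z)\,g}{2H}.
$$

This inequality is affine in $(g,\theta)$, so it also holds for $(\langle g\rangle,\langle\theta\rangle)$. Taking $z=0$ gives $\langle\theta\rangle\ge0$. Taking $z=x(t)$ at time $t$ gives $B\ge H\alpha^2/2$. Finally,

$$
\theta-\langle\theta\rangle=x(g-\langle g\rangle)-\frac{g^2-\langle g\rangle^2}{2H}-B,
$$

and differentiation yields $\dot B=H\alpha\dot x-H\alpha^2/2-B\le H\alpha(\dot x-\alpha)$. ∎

Let $\beta$ and $\tilde B$ be the quantities $\alpha$ and $B$ obtained when $f$ is replaced by $Hx^2/2-f$. Then $\alpha+\beta=x-\langle x\rangle$. Define

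$$
w=\dot x-\alpha-\beta=\tfrac d{dt}(\alpha+\beta).
$$

Lemma 4.1, applied to both functions, gives

$$
\dot B\le H\alpha(w+\beta),\qquad \dot{\tilde B}\le H\beta(w+\alpha). \tag{7}
$$

The nonnegativity of $\langle\theta\rangle$ for the second function gives

$$
f(x)+\tilde B\ge\frac{(Hx-\langle Hx-g\rangle)^2}{2H}=\frac{(g+H\beta)^2}{2H}. \tag{8}
$$

Lemma 4.2 (Damping supplied by one subagent): *Let $f$ be as in Lemma 4.1 with $H>1$. Let $y$ be continuous and $\dot x=-\nabla f(x)-y$. Define $\hat q$ and $\hat r$ by $\dot{\hat q}=\hat r=y-\hat q$ and $\hat q(0)=-\nabla f(x(0))$. For $\mu\ge0$, set $\kappa=H^{-2}+\mu H^{-1}$ and*

$$
W=f(x)+(H-1)\kappa B+\Big(\frac1H+\kappa\Big)\tilde B+\frac{H-1}{2H}(\alpha+\beta)^2 .
$$

*Then $W(0)=f(x(0))$, and*

$$
\dot W\le-\dot x\,(y+\mu\hat r)-\kappa\hat r^2-(1-H^{-2})w^2-\beta^2, \tag{9}
$$

$$
W\ge\frac{\kappa}{2(1+\mu)}\,\hat q^2. \tag{10}
$$

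*Proof:* The signal $-(x-\langle x\rangle+\langle g\rangle)$ solves the initial value problem that defines $\hat q$. Hence

$$
-\hat q=g+\beta-(H-1)\alpha,\qquad -\hat r=w+H\alpha,\qquad \dot x=w+\alpha+\beta. \tag{11}
$$

Expanding with (11) verifies the two identities

$$
\begin{aligned}
\dot x^2-\frac{\hat r^2}{H^2}={}&\Big(1-\frac1H\Big)\big[\alpha(w+\beta)+w(\alpha+\beta)\big]+\Big(1+\frac1H\Big)\beta(w+\alpha)\\
&+(1-H^{-2})w^2+\beta^2,\\
-\dot x\hat r-\frac{\hat r^2}{H}={}&(H-1)\alpha(w+\beta)+\beta(w+\alpha)+\Big(1-\frac1H\Big)w^2 .
\end{aligned}
$$

Add $\mu$ times the second identity to the first. The coefficient of $\alpha(w+\beta)$ becomes $H(H-1)\kappa$, and that of $\beta(w+\alpha)$ becomes $1+H\kappa$. By (7),

$$
\frac d{dt}\big(W-f(x)\big)\le\dot x^2-\mu\dot x\hat r-\kappa\hat r^2-(1-H^{-2})w^2-\beta^2 .
$$

Since $\frac d{dt}f(x)=-\dot x^2-y\dot x$, this proves (9).

Next, (3) gives $f(x)\ge g^2/(2H)$. Together with (8) and the convexity of the square, this gives

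$$
f(x)+\frac{\tilde B}H\ge\frac1{2H}\Big[\Big(1-\frac1H\Big)g^2+\frac1H(g+H\beta)^2\Big]\ge\frac{(g+\beta)^2}{2H}.
$$

Therefore $2W\ge(g+\beta)^2/H+H(H-1)\kappa\alpha^2$. By (11) and the Cauchy–Schwarz inequality,

$$
\hat q^2\le\Big(H+\frac{H-1}{H\kappa}\Big)2W=\frac{1+\mu}{\kappa}\,2W,
$$

which is (10). ∎

We now add these estimates over the network.

Lemma 4.3 (Boundedness and dissipation): *Let Assumptions 1 and 2 hold, and let every agent satisfy (2). In error coordinates, put $R=\|(\mathbf x(0),\mathbf y(0),\mathbf v(0))\|$. There is a constant $C$, depending only on the families $(H^i_j)$ and $(d^i)$, such that*

$$
\|\mathbf y(t)\|^2+\|\mathbf r(t)\|^2+\sum_{i,j}f^i_j(x^i_j(t))\le CR^2\qquad(t\ge0). \tag{12}
$$

*Moreover, $\mathbf r(t)\to\mathbf 0$ and $\dot{\mathbf x}(t)\to\mathbf 0$. For all $i,k$ and $\delta>0$,*

$$
\int_{\{t:\ |y^i(t)-y^k(t)|\ge\delta\}}a_{ik}(t)\,dt<\infty. \tag{13}
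$$

*Proof:* We may assume that every $H^i_j>1$. Indeed, if an agent has a constant that is at most $1$, replace each of its constants by $\max\{H^i_j,1+\varepsilon\}$. The left side of (2) is then at least $(1+\varepsilon)^{-2}(1+1/(2d^i))$, which exceeds $1$ for small $\varepsilon>0$. Below, $c$ and $C$ denote positive constants that depend only on $(H^i_j)$ and $(d^i)$.

Fix an agent and omit its superscript. Apply Lemma 4.2 to each of its subagents with $\mu=\sigma_1/d$. Condition (2) gives

$$
K:=\sum_j\kappa_j=\sigma_2+\frac{\sigma_1^2}{d}\ge1+\frac{d\mu^2}{2}>1. \tag{14}
$$

By (6), $q$ and $\hat q_j$ solve the same linear equation. Thus

$$
q-\hat q_j=\hat r_j-r=c_j\mathrm e^{-t},\qquad |c_j|\le CR. \tag{15}
$$

Define

$$
S=qr+\frac{1+\mu}2r^2+\sum_jW_j.
$$

Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2K>1$. By (15), $\hat q_j^2\ge(1-\varepsilon)q^2-CR^2$. Hence (10) implies

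$$
S\ge qr+\frac{1+\mu}2r^2+\frac{(1-\varepsilon)^2K}{2(1+\mu)}q^2+\varepsilon\sum_jW_j-CR^2 .
$$

The quadratic form in $(q,r)$ is positive definite. Consequently, for a large enough constant $C_0$, the function $V=\sum_iS^i+C_0R^2$ satisfies $V(0)\le CR^2$ and

$$
V\ge c\Big(R^2+\|\mathbf q\|^2+\|\mathbf r\|^2+\sum_{i,j}W^i_j\Big). \tag{16}
$$

Each $W_j$ dominates $f_j(x_j)$ and a positive multiple of $g_j^2+\alpha_j^2+\beta_j^2$. In particular, $|\dot x_j|=|g_j+y|\le C\sqrt V$.

By (6), the first two terms of $S$ have derivative $r^2+(y+\mu r)(\sum_j\dot x_j+u)$. Add (9) for each subagent, and use (14)–(16). We obtain

$$
\dot S\le(y+\mu r)u-\frac{d\mu^2}2r^2-\sum_j\big[(1-H_j^{-2})w_j^2+\beta_j^2\big]+C\mathrm e^{-t}V .
$$

By (4) and the degree bounds,

$$
\sum_i\Big[(y^i+\mu^ir^i)u^i-\frac{d^i}2(\mu^ir^i)^2\Big]\le-\frac12\sum_{i,k}a_{ik}\,(y^k-y^i-\mu^ir^i)^2 .
$$

Thus $\dot V\le-D+C\mathrm e^{-t}V$ almost everywhere, where

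$$
D=\frac12\sum_{i,k}a_{ik}(y^k-y^i-\mu^ir^i)^2+\sum_{i,j}\big[(1-(H^i_j)^{-2})(w^i_j)^2+(\beta^i_j)^2\big].
$$

Gronwall's inequality gives $V\le CR^2$ and $\int_0^\infty D\,dt<\infty$. This proves (12).

Now fix a subagent. The signals $y,r,g,\alpha,\beta,\dot x$ and $w$ are bounded. Since the weights are bounded, so are $u$ and $\dot y$. It follows that $g,\dot x,\alpha,\beta$ and $w$ are Lipschitz in time. Since $w$ and $\beta$ are square integrable, they tend to zero.

As $\frac d{dt}(\alpha+\beta)=w$, the oscillation of $\alpha$ on $[t,t+T]$ tends to zero for each fixed $T$. On the other hand,

$$
H\int_t^{t+T}\alpha\,d\tau=\langle g\rangle(t+T)-\langle g\rangle(t).
$$

Hence $\limsup|\alpha|\le2\sup|g|/(HT)$ for every $T$, so $\alpha\to0$. Equations (11) and (15) now give $\dot x\to0$ and $r\to0$.

Finally, $|\mu^ir^i|\le\delta/2$ at all late times. At those times, $D\ge a_{ik}\delta^2/8$ whenever $|y^i-y^k|\ge\delta$. This proves (13). ∎

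Theorem 4.1 (Convergence for convex costs): *Let Assumptions 1 and 2 hold, and let every agent satisfy (2). For any $\mathbf x(0)$ and $\mathbf y(0)$, the solution of (5) with $\mathbf v(0)=\mathbf 0$ satisfies*

$$
y^i(t)\to\mathsf y^\star\quad(i\in\mathcal V),\qquad \operatorname{dist}(\mathbf x(t),\mathcal X^\star)\to0 .
$$

*The total cost converges to its optimal value.*

*Proof:* We work in error coordinates. By Lemma 4.3, $\mathbf y$ is bounded and

$$
\nabla f^i_j(x^i_j)+y^i\to0,\qquad \sum\nolimits_jx^i_j-v^i\to0. \tag{17}
$$

We first show that $\mathbf y$ converges. Among its limit points, choose one, $\mathbf y^\circ$, with the largest number of distinct entries. Partition the agents into classes on which $\mathbf y^\circ$ is constant.

Suppose that $\mathbf y$ does not converge to $\mathbf y^\circ$. Choose $\delta>0$ so small that distinct entries of $\mathbf y^\circ$ differ by at least $3\delta$, and that $\mathbf y$ leaves the cube $U=\{\mathbf z:\|\mathbf z-\mathbf y^\circ\|_\infty\le\delta\}$ at arbitrarily late times. There are then intervals $[t_l,t_l']$, with $t_l\to\infty$, on which $\mathbf y$ stays in $U$, and such that

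$$
\mathbf y(t_l)\to\mathbf y^\circ,\qquad \mathbf y(t_l')\to\mathbf y',\qquad \|\mathbf y'-\mathbf y^\circ\|_\infty=\delta .
$$

In $U$, entries from different classes differ by at least $\delta$. By the maximality of $\mathbf y^\circ$, the limit point $\mathbf y'$ is constant on each class. So on some class $P$, all entries of $\mathbf y'-\mathbf y^\circ$ equal $\delta$, or all equal $-\delta$.

Because the graph is balanced,

$$
\frac d{dt}\sum_{i\in P}v^i=\sum_{i\notin P,\,k\in P}a_{ik}y^k-\sum_{i\in P,\,k\notin P}a_{ik}y^k .
$$

By (13), the integral of this expression over $[t_l,t_l']$ tends to zero. Then (17) gives

$$
\sum_{i\in P}\sum_j\big(x^i_j(t_l')-x^i_j(t_l)\big)\to0. \tag{18}
$$

However, (17) also shows that the gradient increments of all subagents in $P$ tend to the same number $\mp\delta$. The gradients are nondecreasing and Lipschitz. So, for large $l$, the terms in (18) have a common sign and magnitudes at least $\delta/(2H^i_j)$. This is a contradiction, and therefore $\mathbf y\to\mathbf y^\circ$.

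If two entries $i,k$ of $\mathbf y^\circ$ differ, (13) gives $\int_0^\infty(a_{ik}+a_{ki})\,dt<\infty$. Persistent connectivity thus forces $\mathbf y^\circ=y^\circ\mathbf 1$. Since $\sum_iv^i=0$, (17) gives $\sum_{i,j}x^i_j\to0$ and $\nabla f^i_j(x^i_j)\to-y^\circ$. If $y^\circ\ne0$, all $x^i_j$ would eventually have a common sign and stay away from zero, which is impossible. Hence $y^\circ=0$.

Monotonicity of the gradients now shows that the distance from $x^i_j$ to the shifted interval $I^i_j$ tends to zero. By Hoffman's bound [15], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Thus the distance to $\mathcal X^\star$ tends to zero. Each shifted cost lies between $0$ and $H^i_j\operatorname{dist}(x^i_j,I^i_j)^2/2$, and the constraint error tends to zero, so the total cost converges as well. ∎

Next, we show that strong convexity and uniform connectivity give an exponential rate, even when (2) is an equality.

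Theorem 4.2 (Convergence for strongly convex costs): *In addition to the hypotheses of Theorem 4.1, let every cost be $m$-strongly convex, $m>0$, and let the graph be $(T,\epsilon)$-uniformly connected. Let $\mathbf z=(\mathbf x,\mathbf y,\mathbf v)$ be the state in error coordinates. Then*

$$
\|\mathbf z(t)\|\le C\mathrm e^{-\lambda t}\|\mathbf z(0)\|,
$$

*where $C,\lambda>0$ depend only on $m,T,\epsilon,(H^i_j)$ and $(d^i)$.*

*Proof:* Consider all systems in error coordinates with these parameters, and all their solutions with $\sum_iv^i=0$. This family is invariant under forward time shifts. It is also invariant under the rescalings $\mathbf z\mapsto\mathbf z/\ell$, $f(x)\mapsto f(\ell x)/\ell^2$, $\ell>0$. By (12) and strong convexity, there is $C_1$ such that $\|\mathbf z(t')\|\le C_1\|\mathbf z(t)\|$ for $t'\ge t$ throughout the family.

It suffices to find $T_1$ such that $\|\mathbf z(T_1)\|\le\|\mathbf z(0)\|/2$ throughout the family. If there is none, there are solutions with $\|\mathbf z_l(0)\|=1$ and $\|\mathbf z_l(l)\|>1/2$. They satisfy $1/(2C_1)\le\|\mathbf z_l\|\le C_1$ on $[0,l]$.

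Along a subsequence, the gradients and the solutions converge locally uniformly by the Arzelà–Ascoli theorem, and the weights converge weak-$*$ in $L^\infty$. These limits preserve the integral form of (5), the bounds on the costs and degrees, balance, and $(T,\epsilon)$-uniform connectivity. The limit is a member of the family with $\|\mathbf z(t)\|\ge1/(2C_1)$ for all $t$. But Theorem 4.1 and (17) give $\mathbf z(t)\to\mathbf 0$, a contradiction. ∎

The next result shows that (2) cannot be weakened, even for undirected graphs that are always connected.

Theorem 4.3 (Divergence when the condition fails): *Let $H_1,\dots,H_n,d>0$ satisfy $\sigma_2+\sigma_1^2/(2d)<1$. Consider $N$ identical agents with costs $H_jx^2/2$, $1\le j\le n$, and $\bar{\mathsf b}^i=\mathsf b/N$. For every sufficiently large even $N$, there is a periodic, piecewise constant graph $\mathcal G(t)$ with the following properties:*

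1. *At every time, it is undirected and connected, with degrees at most $d$.*
2. *For $\mathbf v(0)=\mathbf 0$ and almost every $(\mathbf x(0),\mathbf y(0))$, the solution of (5) satisfies $\limsup_{t\to\infty}t^{-1}\log\|\mathbf x(t)\|>0$.*

*If $\sigma_2<1$ and $d$ is not prescribed, the graph can be chosen with unit weights and with degrees bounded independently of $N$.*

*Proof:* Identify the agents with $\mathbb Z_N$. Let $\mathbf L_\circ$ be the Laplacian of the unit-weight ring, and let $\mathbf P_c$ be the permutation matrix of $k\mapsto2c-k$. Then $\mathbf I-\mathbf P_c$ is the Laplacian of a matching. We use

$$
\mathbf L(t)=\gamma_0\mathbf L_\circ+\frac\gamma M\sum_{l=1}^M(\mathbf I-\mathbf P_{c(t)+l}),\qquad c(t)=\Big\lfloor-\frac{N\omega t}{2\pi}\Big\rfloor, \tag{19}
$$

where $\gamma>0$ satisfies $\sigma_2+\sigma_1^2/(2\gamma)<1$ and $\omega>0$ is chosen below.

For the first assertion, take $M=1$, $\gamma<d$ and $\gamma_0=(d-\gamma)/2$. For the last assertion, take $\gamma=M$ to be a large integer and $\gamma_0=1$. The endpoints of a matching edge have sum $2(c+l)$, whereas those of a ring edge have odd sum. So for even $N>2M$ no edge is repeated, and the weights in the second case are one.

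Subtract the equilibrium, which has $\mathbf v=\mathbf 0$. The resulting linear system preserves the states of the form

$$
(x^k_j,y^k,v^k)=\operatorname{Re}\big((\xi_j,\eta,\nu)\,\mathrm e^{2\pi\mathrm ik/N}\big),\qquad \xi_j,\eta,\nu\in\mathbb C .
$$

On these states, $\mathbf L_\circ$ multiplies $\eta$ by $2-2\cos(2\pi/N)$, and $\mathbf P_c$ maps $\eta$ to $\bar\eta\,\mathrm e^{-4\pi\mathrm ic/N}$. The amplitudes therefore obey a real-linear system of period $2\pi/\omega$, whose dimension does not depend on $N$. As $N\to\infty$, its coefficients converge uniformly to those of

$$
\begin{aligned}
&\dot\xi_j=-H_j\xi_j-\eta,\qquad \dot\nu=\gamma(\eta-\bar\eta\,\mathrm e^{2\mathrm i\omega t}),\\
&\dot\eta=\sum\nolimits_j(\xi_j+\dot\xi_j)-\nu-\dot\nu .
\end{aligned} \tag{20}
$$

Let $s=\varepsilon+\mathrm i\omega$ with $\varepsilon>0$. Substitution shows that (20) has a solution proportional to $\mathrm e^{st}$, with $\eta(0)=\eta_0\ne0$, provided that

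$$
Y(s)+\gamma\Big(1-\frac{\bar\eta_0}{\eta_0}\Big)=0,\qquad Y(s):=\frac{s^2}{s+1}+\sum_j\frac s{s+H_j}. \tag{21}
$$

Such an $\eta_0$ exists whenever $|Y(s)+\gamma|=\gamma$. Since $Y(s)=\sigma_1s+(1-\sigma_2)s^2+O(s^3)$ has real coefficients,

$$
|Y(\mathrm i\omega_1)+\gamma|^2-\gamma^2=\big(\sigma_1^2-2\gamma(1-\sigma_2)\big)\omega_1^2+O(\omega_1^4)<0
$$

for small $\omega_1>0$. Fix such an $\omega_1$, and then fix $\varepsilon>0$ with $|Y(\varepsilon+\mathrm i\omega_1)+\gamma|<\gamma$. As $Y(\varepsilon)>0$, some $\omega\in(0,\omega_1)$ satisfies $|Y(\varepsilon+\mathrm i\omega)+\gamma|=\gamma$.

With this $\omega$, system (20) has the Floquet multiplier $\mathrm e^{2\pi\varepsilon/\omega}>1$. The monodromy matrices converge as $N\to\infty$, so for large $N$ the network also has a multiplier of modulus greater than one. The corresponding Floquet solution has a nonzero $\mathbf x$-component, because $\mathbf x\equiv\mathbf 0$ forces $\mathbf y\equiv\mathbf 0$ and then $\mathbf v\equiv\mathbf 0$.

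It remains to enforce $\mathbf v(0)=\mathbf 0$. Let $\mathcal Z=\{\mathbf 1^\top\mathbf v=0\}$. Let $\mathcal E(t)\subset\mathcal Z$ consist of the states at time $t$ from which $\limsup_{\tau\to\infty}\tau^{-1}\log\|\mathbf x(\tau)\|\le0$. These are proper subspaces of $\mathcal Z$, and the flow transports them onto one another.

Suppose that every $\mathcal E(t)$ contains $\{\mathbf v=\mathbf 0\}$. Start a solution at a nonswitching time $t_0$, with $\mathbf v(t_0)=\mathbf 0$ and any $\mathbf y(t_0)$. Its state belongs to $\mathcal E(t)$, and hence so does $(\mathbf 0,\mathbf 0,\mathbf v(t))$. Dividing by $t-t_0$ and letting $t\downarrow t_0$ gives

$$
(\mathbf 0,\mathbf 0,\mathbf L(t_0)\mathbf y(t_0))\in\mathcal E(t_0).
$$

The graph is connected, so $\mathbf L(t_0)$ has range $\mathbf 1^\perp$. Thus $\mathcal E(t_0)=\mathcal Z$, a contradiction.

We can therefore shift the time origin so that $\mathcal E(0)$ meets $\{\mathbf v=\mathbf 0\}$ in a proper subspace, which has measure zero. ∎

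Corollary 4.1 (Clusters that tolerate every degree bound): *Fix $H_1,\dots,H_n>0$. The conclusion of Theorem 4.1 holds for all networks of agents with these constants, under Assumptions 1 and 2 with arbitrary finite degree bounds, if and only if $\sum_jH_j^{-2}\ge1$. The equivalence remains true for unit-weight undirected graphs that are connected at every time.*

*Proof:* If $\sigma_2\ge1$, then (2) holds for every finite $d$. Otherwise, the last assertion of Theorem 4.3 applies. ∎

*Remark 4.1 (Role of the transformation):* If the transformation term is deleted from (5b), the function $Y$ in (21) becomes

$$
Y_0(s)=\frac s{s+1}\Big(s+\sum_j\frac1{s+H_j}\Big).
$$

Since $\operatorname{Re}Y_0(\mathrm i\omega)\to-1$ as $\omega\to\infty$, we have $|Y_0(\mathrm i\omega_1)+\gamma|<\gamma$ for some $\omega_1>0$ and all large $\gamma$. The rest of the proof of Theorem 4.3 is unchanged. Thus the untransformed algorithm can be destabilized by unit-weight switching for *every* choice of $H_1,\dots,H_n$. The immunity in Corollary 4.1 is due to the transformation.

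*Remark 4.2 (Scope):* Condition (2) is exact for networks of unrestricted size. We do not claim that a single violating agent destabilizes every network that contains it. When (1) has several minimizers, Theorem 4.1 gives convergence to $\mathcal X^\star$; we have not proved convergence to a single point of that set.

## V. Numerical Examples

Both examples are evaluated from closed-form expressions.

In the first example, an agent has $n$ subagents with the common constant $H=10$. For $n<100$, condition (2) reads $d\le n^2/(2(100-n))$.

| Subagents $n$ | 1 | 10 | 20 | 50 | $\ge100$ |
|---|---|---|---|---|---|
| Largest admissible degree | $1/198$ | $5/9$ | $5/2$ | $25$ | any finite value |

The admissible degree initially grows quadratically with the cluster size, and the restriction disappears at $n=H^2$.

On undirected links, the condition can be enforced locally. Each agent chooses a finite $d^i$ satisfying (2). If agent $i$ currently has $N_i$ neighbors, giving each active link the weight $a_{ik}=\min\{d^i/N_i,\ d^k/N_k\}$ keeps all degrees within their bounds.

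The second example shows that divergence can occur in a small network. Take three agents, each with the single cost $50x^2$. Let $s=0.01+0.2\mathrm i$ and

$$
\lambda=-Y(s)\approx0.03716-0.01334\,\mathrm i .
$$

With $\phi_k=0.2t+2\pi k/3$, define the symmetric weights

$$
a_{kl}(t)=\tfrac13\Big[0.04+2\operatorname{Re}\big((0.04-\lambda)\mathrm e^{\mathrm i(\phi_k+\phi_l)}\big)\Big],\qquad k\ne l .
$$

They stay between $0.004$ and $0.023$, so the graph is always a connected triangle. The identities $\sum_l\mathrm e^{\mathrm i\phi_l}=\sum_l\mathrm e^{2\mathrm i\phi_l}=0$ give

$$
\sum_{l\ne k}a_{kl}(\cos\phi_k-\cos\phi_l)=\operatorname{Re}(\lambda\mathrm e^{\mathrm i\phi_k}).
$$

In error coordinates, (5) therefore has the exact solution

$$
(x^k,y^k,v^k)=\operatorname{Re}\Big[\Big(-\frac1{s+100},\ 1,\ \frac\lambda s\Big)\mathrm e^{st+2\pi\mathrm ik/3}\Big].
$$

Its initial values $v^k(0)$ sum to zero and can be absorbed into the demand shares $\bar{\mathsf b}^k$. The allocation oscillates with an amplitude that grows like $\mathrm e^{0.01t}$. If the weights are frozen at any instant, the algorithm converges by [1, Theorem 4.2].

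## VI. Conclusions

We determined which clusters allow D-TPD to operate on time-varying graphs. For convex costs with Lipschitz gradients, the local inequality (2) guarantees convergence to the minimizer set on persistently connected balanced graphs. For strongly convex costs and uniformly connected graphs, the convergence is exponential. When the inequality fails, a large network of identical quadratic agents can diverge under switching among connected undirected graphs. The exact threshold for a prescribed number of agents remains open, as does convergence to a single minimizer when the minimizer is not unique.
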